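# A Short Proof of Worst-Case Update Time for Fully-Dynamic Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of keeping a greedy decision tree approximately up to date while an adversary inserts and deletes examples. Bressan and Sozio (2024) proved that an $\epsilon$-approximate tree can be maintained deterministically in worst-case update time $O(\epsilon^{-3}d\log^4 n)$, where $d$ is the number of features and $n$ bounds the size of the dataset. We give a short, self-contained proof of this theorem and of its version for arbitrary construction rules. Each node runs an amortized algorithm in the background, at a fixed speed, and installs the result the first time that algorithm has nothing left to do. The amortized bound alone forces this to happen early enough. Two optional changes lower the update time to $O(\epsilon^{-2}d\log^3 n)$.

## 1. Introduction

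Decision trees are usually grown from the root down, as in ID3 and C4.5 (Quinlan, 1986; 1993): a rule looks at the examples that reach a node, and either splits them or assigns a label. When the data changes, one would like to repair the tree without growing it again. Streaming methods such as Hoeffding trees (Domingos & Hulten, 2000) do so for insertions of independent random examples. In the *fully dynamic* model, examples are inserted and deleted in an arbitrary order. The *update time* is the largest time spent on a single insertion or deletion, and the *query time* is the largest time needed to predict a label.

One update can change the greedy tree completely, so some approximation is needed. We use the notion of Bressan and Sozio (2024). A *construction rule* $\rho$ assigns a *decision*, either a split or a label, to each dataset. Write $S(T,v)$ for the part of the dataset $S$ that reaches node $v$ of the tree $T$. For multisets $S,S'$ put $\triangle(S,S')=|S\setminus S'|+|S'\setminus S|$.

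**Definition 1.1.** A tree $T$ is *$\epsilon$-approximate* w.r.t. $(S,\rho)$ if the decision at each node $v$ equals $\rho(W)$ for some dataset $W$, called a *witness* for $v$, such that
$$\triangle(S(T,v),W)\le\epsilon\max(|S(T,v)|,|W|).$$

Bressan, Damay, and Sozio (2023) obtained *amortized* update time $O(\epsilon^{-2}d\log^3 n)$ for the Gini gain by rebuilding a subtree once enough updates have reached it. Bressan and Sozio (2024) obtained *worst-case* update time $O(\epsilon^{-3}d\log^4 n)$ by preparing a replacement for every subtree in the background. Theirs is the only proof of a worst-case bound that we know of.

The difficulty is that a replacement ages while it is being prepared. Their solution is a dedicated algorithm that delivers a valid replacement at a *prescribed* moment. It works in rounds of halving length. In each round it marks and rebuilds nodes under a tolerance tightened to $\Theta(\epsilon/\log n)$, and the analysis controls both the work of each round and the error accumulated across rounds.

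### 1.1. Contributions

**A short proof of the worst-case bound (Section 4).** We observe that the moment need not be prescribed. Suppose a background job needs at most $b\tau$ steps in total to build a tree and absorb the next $b$ updates, and that it is given $\tau$ steps per update. Then it cannot be behind after every one of those updates. The first time it is not behind, its tree is current and can be installed.

The job may therefore be a plain amortized algorithm. The rounds, the tightened tolerance, the error accumulation, the marking procedure and the dictionaries at the nodes all disappear. Two short lemmas, 4.4 and 4.5, replace Sections 4.1–4.2 and Appendices E.1–E.5 of Bressan and Sozio (2024). They give the guarantees of that paper's main theorem (its Theorem 4.1) and of its general form (its Theorem E.2), by a simpler algorithm.

**A faster variant (Section 6).** With two small changes the worst-case update time becomes $O(\epsilon^{-2}d\log^3 n)$, which equals the amortized bound of Bressan et al. (2023). The main proof does not use these changes.

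**Relation to earlier work.** No earlier result on dynamic trees is assumed, but several ideas are borrowed. Running one background job per node, driven by the updates that reach the node, is due to Bressan and Sozio (2024). Our job is a streamlined form of the algorithm of Bressan et al. (2023), and rounding to powers of two in the charging argument is their idea. Letting a background copy work through a backlog until it catches up is the principle of global rebuilding (Overmars, 1983); see also Bose et al. (2012), who let an amortized search tree algorithm lag behind its input. Our contribution is to show that these ideas suffice once the fixed deadline is dropped.

## 2. Preliminaries

A dataset is a finite multiset of labeled examples with $d$ features. Examples are stored once and handled through pointers. Comparing two examples takes time $O(d)$, and evaluating a split on an example takes time $O(1)$. A *request* inserts or deletes an example, and $S+L$ is the result of applying the list of requests $L$ to $S$. The *path* of a request is the root-to-leaf path of its example. The dataset starts empty and never has more than $n\ge2$ examples. We write $T_v$ for the subtree rooted at $v$, and $\log$ for $\log_2$.

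**Rules and their cost.** Fix $\epsilon\in(0,1)$ and a rule $\rho$. A split $\rho(S)$ must cut $S$ into two nonempty parts, so $\rho(\emptyset)$ is a label. Let $f(m)$ bound the time to evaluate $\rho$ on $m\ge1$ examples. As in the analysis of Bressan and Sozio (2024), $f(m)/m$ is nondecreasing, and we take it to be at least $1$. Let $h$ bound the number of levels of every $\epsilon$-approximate tree on at most $n$ examples, and set
$$c=d\log n+h\,\frac{f(n)}{n}.$$

**Bases, logs and budgets.** Each node $v$ stores its decision, a dataset $B_v$ (its *base*), and a linked list of requests $L_v$ (its *log*) together with its length. The base never changes, and the log changes only by appending. The *budget* $b(B)$ of a dataset $B$ is the smallest number in $\{1,2,4,\dots\}$ that exceeds $\epsilon|B|/4$. Either $b(B)=1$ or $b(B)\le\epsilon|B|/2$. Hence, for $|B|\le n$,
$$|B|<4\,b(B)/\epsilon,\qquad 2\,(b(B)-1)\le\epsilon|B|,\qquad b(B)\le n.\tag{1}$$
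Node $v$ also stores $b_v=b(B_v)$.

A pair $(B,L)$ is a *history* if $|B+L'|\le n$ for every prefix $L'$ of $L$, including the empty one. A tree $T$ *represents* $S$ if, at every node $v$, the decision is $\rho(B_v)$ and $(B_v,L_v)$ is a history with $B_v+L_v=S(T,v)$. The tree is *fresh* if $|L_v|\le b_v-1$ at every node.

**Lemma 2.1.** *Let $T$ represent $S$.*

*(a) If $|L_v|\le2(b_v-1)$ at every node, then $T$ is $\epsilon$-approximate w.r.t. $(S,\rho)$.*

*(b) Let $u$ be a request with $|S+u|\le n$, and append $u$ to the logs on its path, from the root down. Either do this for the whole path, or stop after some node $v$ and replace $T_v$ by a tree representing $B_v+L_v$. The resulting tree represents $S+u$.*

*Proof.* (a) The base $B_v$ is a witness, since $\triangle(S(T,v),B_v)\le|L_v|\le\epsilon|B_v|$ by (1). (b) A surviving node keeps its ancestors, and it logs $u$ exactly when $u$ reaches it. If there is a new subtree, the examples of $S+u$ that enter it are exactly $B_v+L_v$. □

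**Greedy construction.** $\text{GREEDY}(S)$ creates a node with base $S$, an empty log and decision $\rho(S)$. If the decision is a split, it builds the two subtrees recursively from the two parts of $S$. The output is fresh and represents $S$, so it has at most $h$ levels. For a history $(B,L)$ with $|L|\le n$,
$$\text{GREEDY}(B+L)\text{ can be computed from }(B,L)\text{ in time }O\big(c\,(|B|+|L|+1)\big).\tag{2}$$
Indeed, a stable sort by example and a scan produce $B+L$ at a cost of $O(d\log n)$ per item. The datasets on one level of the tree are disjoint, so each level costs $O(f(n)/n)$ per example.

## 3. Approximate Trees under the Gini Gain

For real features and binary labels, let $g(S)=2p(1-p)$, where $p$ is the fraction of $S$ labeled $1$. If a split $\sigma$ cuts $S$ into $S_0,S_1$, its *Gini gain* $G(S,\sigma)$ is defined by
$$|S|\,G(S,\sigma)=|S|\,g(S)-|S_0|\,g(S_0)-|S_1|\,g(S_1).\tag{3}$$
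Both $g$ and $G$ are $0$ on the empty dataset. The *max-gain rule with threshold* $\alpha\in(0,1]$, written $\rho_\alpha$, finds a split $\mathbb 1_{x_j<t}$ of largest gain, breaking ties in a fixed order. It returns this split if the gain is at least $\alpha$, and a majority label otherwise.

The next two facts are known (Bressan et al., 2023; Bressan & Sozio, 2024), and Appendix A proves both. Only the first is needed for the main theorem.

**Lemma 3.1.** *For $\rho=\rho_\alpha$ and $\epsilon\le\alpha/8$, one can take $f(m)=O(dm\log(m+1))$ and $h=O(\alpha^{-1}\log n)$.*

Let $0<\beta<\alpha\le1$, and let $G^*(v)$ be the largest gain of a split on $S(T,v)$. A tree is *$(\alpha,\beta)$-feasible* if every node with $G^*(v)=0$ is a leaf, and every node with $G^*(v)\ge\alpha$ holds a split of gain at least $G^*(v)-\beta$.

**Lemma 3.2.** *A tree that is $\frac\beta8$-approximate w.r.t. $(S,\rho_{\alpha/2})$ is $(\alpha,\beta)$-feasible w.r.t. $S$.*

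## 4. Maintaining an Approximate Tree

We prove the following form of the theorem of Bressan and Sozio (2024).

**Theorem 4.1.** *Let $\epsilon\in(0,1)$, $\alpha\in(0,1]$ and $\mu=\min(\alpha,\epsilon)$. A deterministic algorithm maintains a tree that is $\epsilon$-approximate w.r.t. the current dataset and $\rho_\alpha$, with worst-case query time $O(\alpha^{-1}\log n)$ and worst-case update time $O(\alpha^{-2}\mu^{-1}d\log^4n)$. In particular, if $\alpha$ is fixed, or more generally if $\alpha=\Omega(\epsilon)$, these times are $O(\epsilon^{-1}\log n)$ and $O(\epsilon^{-3}d\log^4n)$.*

The original is stated for fixed $\alpha$ and applied with $\alpha=\Omega(\epsilon)$, so both uses are covered. We derive it from a statement about all rules.

**Theorem 4.2.** *For every rule $\rho$ and every $\epsilon\in(0,1)$, a deterministic algorithm maintains an $\epsilon$-approximate tree explicitly, with query time linear in its number of levels and worst-case update time*
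$$O\!\left(\frac{h\,c\log n}{\epsilon}\right)=O\!\left(\frac{h\,d\log^2n}{\epsilon}+\frac{h^2f(n)\log n}{\epsilon n}\right).$$

This is within the general bound $O\big(h^2\log n\,\big(h+\frac{d\log n}{\epsilon}+\frac{f(n)}{\epsilon n}\big)\big)$ of Bressan and Sozio (2024). (Their Theorem E.2 is printed with leading factor $h$. Its proof gives $h^2$, which is also what Theorem 1 of their arXiv version states.)

### 4.1. Reduction to a Bound on Total Time

We ask of the background job only that it be fast *in total*. It may spend almost all of its time on a single request.

**Definition 4.3.** A *replay algorithm* is a deterministic algorithm with read-only input a history $(B,L)$, which accesses $L$ only by asking for the next request. It halts exactly when it is told that there is none, and in that same step returns a pointer to a newly built fresh tree representing $B+L$. It has *rate* $\tau$ if it takes at most $\tau\,b(B)$ steps whenever $|L|<2\,b(B)$.

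Let REPLAY be a replay algorithm of integer rate $\tau$. Algorithm 1 gives each node $v$ of the maintained tree $T$ a *job* $J_v$. This is an execution of $\text{REPLAY}(B_v,L_v)$ that is suspended between requests, while $L_v$ grows. A job starts only when it is first given steps, so installing a subtree is a single pointer change. Nodes of a tree still held by a job have no jobs of their own.

**Algorithm 1** MAINTAIN

```
T = GREEDY(∅)
for each request u:
    for each node v on the path of u in T, from the root down:
        append u to L_v
        run J_v for τ more steps, or until it halts
        if J_v has returned a tree R:
            replace T_v by R, and go to the next request
```

**Lemma 4.4.** *After every request, $T$ is $\epsilon$-approximate w.r.t. the current dataset. Each request takes time $O(d+h\tau)$.*

*Proof.* The job $J_v$ reads only $B_v$ and $L_v$, so replacements below $v$ do not affect it. Until it halts, it has never been told that the log is exhausted. At any moment, therefore, its steps so far are the first steps of a run of REPLAY on $B_v$ and the *present* contents of $L_v$. In particular, a returned tree is fresh and represents the present $B_v+L_v$. By Lemma 2.1(b) and induction, $T$ always represents the current dataset, and every node $v$ joins $T$ with $|L_v|\le b_v-1$. We claim:

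> $(\ast)$ Once $v$ has joined $T$, it survives at most $b_v-1$ requests that reach it.

Suppose $v$ is still in $T$ after the $b_v$-th such request. A request stops above $v$ only if it removes $v$, so each of these requests gave $\tau$ steps to $J_v$. Thus $J_v$ has run for $\tau b_v$ steps without halting. But $|L_v|\le2b_v-1$, so REPLAY halts on $(B_v,L_v)$ within $\tau b_v$ steps. This contradiction proves $(\ast)$.

After every request, then, each node of $T$ has $|L_v|\le2(b_v-1)$. By Lemma 2.1(a), $T$ is $\epsilon$-approximate, and so it has at most $h$ levels. A request is read in time $O(d)$ and costs $O(\tau)$ at each node of its path. □

### 4.2. A Replay Algorithm

Algorithm 2 rebuilds a subtree from scratch whenever the log at its root uses up the budget.

**Algorithm 2** REPLAY$(B,L)$

```
R = GREEDY(B)
while L has a next request u:
    for each node w on the path of u in R, from the root down:
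        append u to L_w
        if |L_w| = b_w:
            replace R_w by GREEDY(B_w + L_w), and go to the next request
return R
```

**Lemma 4.5.** *Algorithm 2 is a replay algorithm of rate $O(\epsilon^{-1}c\log n)$.*

*Proof.* Between requests, $R$ represents the dataset read so far, by Lemma 2.1(b). It is fresh, because a node is removed as soon as its log reaches its budget. This proves correctness. By Lemma 2.1(a) it also shows that $R$ has at most $h$ levels, so walking a path costs $O(h)=O(c)$.

By (1) and (2), a rebuild at $w$ costs $O(c\,b_w/\epsilon)$. Charge $O(c/\epsilon)$ to each of the $b_w$ requests in $L_w$. The new nodes have empty logs, so afterwards these requests appear only in the logs of proper ancestors of $w$. Such an ancestor $w'$ has logged every request in $L_w$, because requests are logged from the root down and a node's ancestors never change. It has not reached its own budget, so
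$$b_{w'}>|L_{w'}|\ge|L_w|=b_w.$$
The successive charges to one request therefore come from nodes with strictly increasing budgets. Budgets are powers of two in $[1,n]$, so a request is charged at most $1+\log n$ times.

Including the initial call to GREEDY, the total time is
$$O\big(c\,(|B|+1)+|L|\,\epsilon^{-1}c\log n\big).$$
By (1), this is $O(b(B)\,\epsilon^{-1}c\log n)$ when $|L|<2\,b(B)$. □

*Proof of Theorem 4.2.* Combine Lemmas 4.4 and 4.5. A query follows one path of $T$. □

*Proof of Theorem 4.1.* Apply Theorem 4.2 with $\mu/8$ in place of $\epsilon$; a $\frac\mu8$-approximate tree is also $\epsilon$-approximate. Lemma 3.1 gives $h=O(\alpha^{-1}\log n)$ and $c=O(\alpha^{-1}d\log^2n)$. The update time is $O(\mu^{-1}hc\log n)=O(\alpha^{-2}\mu^{-1}d\log^4n)$. □

**Remark.** The algorithm need not know $n$, which it uses only to set $\tau$. The proof of Lemma 4.4 allows each node its own rate. While $|L_v|<2b_v$, the job $J_v$ meets only datasets of size at most $2|B_v|+1$, by (1). We may therefore take its rate from Lemma 4.5 with $2|B_v|+2$ in place of $n$. This replaces $n$ by $2n+2$ in Theorem 4.2 and changes only the constants in Theorem 4.1.

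## 5. Applications

Theorem 4.1 and Lemma 3.2 recover the guarantee of Bressan and Sozio (2024) on the gains.

**Corollary 5.1.** *For $0<\beta<\alpha\le1$, an $(\alpha,\beta)$-feasible tree can be maintained with worst-case query time $O(\beta^{-1}\log n)$ and worst-case update time $O(\beta^{-3}d\log^4n)$.*

Their time bounds for several classes, information gain, variance gain and boosting come from substituting estimates of $f$ and $h$ into their general bound. Theorem 4.2 can take its place in each case.

## 6. Extensions

**Theorem 6.1.** *The update time in Theorem 4.1 can be lowered to $O(\alpha^{-1}\mu^{-1}d\log^3n)$. For $\alpha=\Omega(\epsilon)$ this is $O(\epsilon^{-2}d\log^3n)$.*

*Proof.* We make two independent changes.

*Fewer jobs.* Call a node of $T$ a *leader* if its budget is smaller than that of each of its proper ancestors. This can be tested on the way down, and it does not change while the node is in $T$. Keep appending to all logs on the path, but run jobs only at leaders. A path contains at most $1+\log n$ leaders, so the update time becomes $O(d+h+\tau\log n)$.

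The proof of $(\ast)$ is unchanged for leaders. For any other node $w$, let $v$ be the highest node of minimum budget on the path from the root to $w$. Then $v$ is a leader, $b_v\le b_w$, and $v$ joined $T$ no later than $w$. Every request that reaches $w$ reaches $v$, and removing $v$ removes $w$. So $(\ast)$ holds for $w$ too, and $T$ remains approximate.

*Sorting once.* Implement GREEDY with presorted lists, as in SLIQ and SPRINT (Mehta et al., 1996; Shafer et al., 1996). At the start of the outermost call, sort the examples by each of the $d$ features. At a node with $m$ examples, find the best split by scanning the $d$ lists, then partition each list between the children, preserving its order. Both operations take time $O(dm)$. Hence (2) holds with $c=d(h+\log n)$.

Lemma 4.5 uses nothing about $c$ except (2) and $h=O(c)$. With accuracy $\mu/8$ it gives $\tau=O(\alpha^{-1}\mu^{-1}d\log^2n)$, and the bound follows. □

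## 7. Conclusions and Open Problems

A worst-case guarantee for dynamic decision trees follows from an amortized one, provided each replacement is installed when it happens to be ready. We have dealt only with the quality of the tree and the update and query times. The space bound and the conditional lower bounds of Bressan and Sozio (2024) are separate theorems, which we have not revisited. Even in Theorem 6.1, a request may pay for $\Theta(\log n)$ jobs working on nested datasets. It would be interesting to know whether these jobs can share their work.

## A. Proofs for Section 3

Let $\Phi(S)=|S|\,g(S)\ge0$. If a nonempty $S$ has $r$ examples with one label and $s$ with the other, then $\Phi(S)=2rs/(r+s)$. Raising $r$ by one adds $2s^2/((r+s)(r+s+1))$ to this value, and $\Phi=0$ on datasets of size at most one. Hence
$$\text{inserting one example increases }\Phi\text{ by an amount in }[0,2].\tag{4}$$

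### A.1. Proof of Lemma 3.1

To evaluate $\rho_\alpha$, sort the $m$ examples by each feature and sweep the threshold, keeping the label counts on both sides. Each gain is then computed in time $O(1)$, which gives the bound on $f$.

Now let $v$ be an internal node of an $\epsilon$-approximate tree, with split $\sigma$, dataset $A=S(T,v)$ and witness $W$. Put $D=\triangle(A,W)$. From $D\le\epsilon(|A|+D)$ we get $D\le2\epsilon|A|\le\alpha|A|/4$. Since $W$ is nonempty, so is $A$. Let $A_z$ and $W_z$ be the parts on side $z\in\{0,1\}$ of $\sigma$. By (3) and (4),
$$\alpha|W|\le|W|\,G(W,\sigma)\le\Phi(W)-\Phi(W_{1-z})\le2|W_z|.$$
In particular, $\rho_\alpha$ always splits into nonempty parts. Moreover,
$$|A_z|\ge|W_z|-|W\setminus A|\ge\tfrac\alpha2\big(|A|-|A\setminus W|\big)-|W\setminus A|\ge\tfrac\alpha2|A|-D\ge\tfrac\alpha4|A|.$$
Each child of $v$ thus receives at most $(1-\alpha/4)|A|$ examples. An internal node at depth $k$ requires $1\le(1-\alpha/4)^kn$, so the tree has at most $2+4\alpha^{-1}\ln n$ levels. □

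### A.2. Proof of Lemma 3.2

Fix a split $\sigma$. By (3) and (4), one insertion or deletion changes $|S|\,G(S,\sigma)$ by a difference of two numbers in $[0,2]$, and so by at most $2$. Also $|G|\le1$. For $|S|\ge|S'|$ it follows that
$$|S|\cdot|G(S,\sigma)-G(S',\sigma)|\le2\triangle(S,S')+|S|-|S'|\le3\triangle(S,S').$$
At a node $v$ with witness $W$, the gains of any split on $S(T,v)$ and on $W$ therefore differ by at most $3\beta/8<\alpha/2$.

If $G^*(v)=0$, all gains on $W$ are below $\alpha/2$, so $v$ is a leaf. If $G^*(v)\ge\alpha$, some gain on $W$ exceeds $\alpha/2$, so $v$ holds a best split for $W$. Its gain on $S(T,v)$ is at least $G^*(v)-6\beta/8\ge G^*(v)-\beta$. □
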